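\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A convex comparison inequality for pseudo-observations]{A convex comparison inequality for pseudo-observations, with applications to transformation kernel estimators of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we compare the rank vectors of a $d$-variate sample, given all the marginal order statistics, with a Poisson sample whose intensity is the copula density read on the grid of these order statistics. Assume that the copula has a density, a finite mean square contingency and a maximal correlation less than one. We prove that the mean of any nonnegative convex functional of the rank measure, centered at that intensity, is bounded by a fixed moment of the same functional of the symmetrized and reweighted Poisson sample, up to a random factor whose expectation is bounded in $n$. The density may be unbounded and nowhere continuous. Talagrand's inequality follows, with the same centering, for classes of functions that depend in an arbitrary way on the marginal samples. For the bivariate Clayton and Gumbel copulas, the comparison holds with a factor polynomial in $n$. We deduce an almost sure deviation bound for transformation kernel density estimators, uniform over all bandwidth matrices. Finally, for square integrable densities, we give an oracle inequality for choosing the bandwidth and the transformation by sample splitting.
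\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random vector of dimension $d\ge2$, with continuous marginal distribution functions $F_1,\dots,F_d$ and a copula $C$ having a density $c$. The vectors $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ form a sample from $C$, but they are not observed. They are replaced by the pseudo-observations $\hat U_i=R_i/(n+1)$, where $R_i$ is the vector of the coordinatewise ranks of $X_i$. For instance, the transformation kernel estimator of Omelka \textit{et al.} \cite{ogv} (2009) is
\begin{equation}\label{te}
\hat C^{(T)}_{n,h}(z)=\frac1n\sum_{i=1}^n\prod_{j=1}^d K\left(\frac{\phi^{-1}(z_j)-\phi^{-1}(\hat U_{ij})}{h}\right),
\end{equation}
where $K$ and $\phi$ are distribution functions. Its counterpart for the density is studied pointwise by Geenens \textit{et al.} \cite{gcp} (2017).

Seck, Ba and Lo \cite{sbl} (2016) consider \eqref{te} uniformly in $h$, by means of a theorem of Mason and Swanepoel \cite{ms} for independent observations. They include all nondecreasing transformations of the coordinates in the index class, and treat the enlarged class as if it still had polynomial covering numbers. This is not the case, since the monotone functions have metric entropy of order $1/\eps$. For \eqref{te} the difficulty can be avoided, because the estimator is a mixture of values of the empirical copula. However, their argument raises a question that concerns every rank-based procedure. \emph{In the inequalities of empirical process theory, may a transformation estimated from the marginal samples be treated as if it were fixed?}

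The known answers restrict either the functions or the dependence. Ruymgaart \textit{et al.} \cite{rsz} (1972) expand smooth score functions. Van der Vaart and Wellner \cite{vw} (2007) impose entropy or Donsker conditions on a class containing the estimated functions. Radulovi\'c \textit{et al.} \cite{rwz} (2017) assume bounded Hardy--Krause variation or equicontinuous gradients. Mainik \cite{mai} (2015) shows the limits of this route: in the plane, the monotone images of one half-plane already give essentially all lower layers, which are not a Donsker class. Under independence the ranks are uniform permutations, and exponential inequalities for arbitrary scores are available; see Chatterjee \cite{cha} (2007) and Adamczak \textit{et al.} \cite{acw} (2016). Under dependence, the ranks given the order statistics form a weighted random perfect matching. The mean of a fixed function under this law is studied by Harchaoui \textit{et al.} \cite{hlp} (2024).

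Our assumptions involve two classical measures of dependence. Let $Z$ have law $C$, and let $c^{[j]}$ be the density of $(Z_j,\dots,Z_d)$. The mean square contingency and the maximal correlation are
$$
\chi^2=\max_{j<d}\int\frac{(c^{[j]})^2}{c^{[j+1]}}-1,\qquad
\rho=\max_{j<d}\ \sup_{g,h}\ \mathrm{corr}\big(g(Z_j),h(Z_{j+1},\dots,Z_d)\big),
$$
with $0/0=0$. For $d=2$ we have $\chi^2=\int c^2-1$. We shall mostly work under one of the following conditions:
\begin{itemize}
\item[(C.1)] $\chi^2<\infty$ and $\rho<1$;
\item[(C.2)] $d=2$, $\rho<1$ and $c(z)\le B\min_{j}\{z_j(1-z_j)\}^{-1}$ for some constant $B$.
\end{itemize}
Neither condition asks for any continuity. The first holds for every bounded positive density and every nondegenerate Gaussian copula. The second, whose growth bound is the one used in \cite{gcp}, holds for the Clayton and Gumbel copulas.

Our main goal is to answer the question above by a comparison inequality for all nonnegative convex functionals, in the spirit of Hoeffding's theorem \cite{hoe} (1963) on sampling without replacement. Under (C.1), it yields Talagrand's inequality \cite{tal} for any class of functions chosen after seeing the marginal samples. The tail probability is only multiplied by $\exp\{\chi^2/(1-\rho^2)\}$, whatever the sample size. Thus the $nd$ marginal order statistics cost no more than about $\chi^2/(1-\rho^2)$ parameters. To our knowledge, no such inequality was available for dependent coordinates.

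Three restrictions should be kept in mind. The centering is random, being the density $c$ evaluated at the order statistics; to center at $C$ itself, some smoothness is needed. The numerical constants are not sharp. Copulas with a singular part are not covered.

The results are stated and proved in Section 2. Section 3 deals with the selection of the bandwidth and of the transformation, and Section 4 with examples. The proofs of three auxiliary propositions are in the Appendix.

\section{Main results}

Let $\cM$ be the $\sigma$-field generated by the order statistics $U_{(1)j}<\dots<U_{(n)j}$, $1\le j\le d$. Up to null sets, it is also generated by the marginal empirical distribution functions of the $X_i$. We write $\E_\cM$ and $\PP_\cM$ for conditional expectation and probability given $\cM$. Fix a finite Borel version of $c$. On the grid $E=\{1,\dots,n\}^d$, put
$$
u(r)=\big(U_{(r_1)1},\dots,U_{(r_d)d}\big),\qquad q(r)=n^{1-d}\,c(u(r)),\qquad \Delta_n=\sum_{i=1}^n\delta_{R_i}-q .
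$$
Signed measures on $E$ are vectors of $\R^E$. Products of vectors are taken coordinatewise, and $x(f)=\sum_r f(r)x(r)$. Thus
$$
\Delta_n(f)=\sum_{i=1}^n f(R_i)-\sum_{r\in E}f(r)q(r).
$$
We compare $\Delta_n$ with
$$
\Xi=\sum_k\eps_k\delta_{W_k},
$$
where, given $\cM$, the $W_k$ are the points of a Poisson process on $E$ with intensity $q$, and the $\eps_k$ are independent random signs. Equivalently, the $\Xi(r)$ are independent differences of two independent Poisson variables with mean $q(r)/2$. Finally, define the weights
$$
s_j(i)=\sum_{r:\,r_j=i}q(r),\qquad w(r)=1+\max_{j\le d}s_j(r_j),\qquad L_n=\max_{r\in E}w(r).
$$
Each $s_j(i)$ is an empirical version of a marginal integral of $c$, so that $w$ is typically close to $2$.

\begin{theorem}\label{t1}
Let $p=4^{d-1}$ and $\kappa=(d+1)(3d+2)$. Let $\Gamma_n\in[1,\infty]$ be the smallest number, depending on the order statistics, such that
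\begin{equation}\label{main}
\E_\cM\,\Phi(\Delta_n)\le\Gamma_n\,\big\{\E_\cM\,\Phi^p(\kappa w\,\Xi)\big\}^{1/p}
\end{equation}
for all convex functions $\Phi:\R^E\to[0,\infty)$.
\begin{itemize}
\item[(i)] Under \textup{(C.1)}, $\E\Gamma_n\le e^D$ for all $n\ge1$, where $D=\chi^2/(1-\rho^2)$.
\item[(ii)] If only $\chi^2<\infty$, then $\E\Gamma_n\le e\,(n+1)^{\chi^2}$.
\item[(iii)] Under \textup{(C.2)}, there is a constant $a$ with $\PP(\Gamma_n>n^a)\le5n^{-2}$ for $n\ge2$.
\item[(iv)] One has $L_n\le1+\|c\|_\infty$. Moreover $L_n=O_P(1)$ under \textup{(C.2)}, and under \textup{(C.1)} when $\int c^2<\infty$, which is automatic for $d=2$.
\end{itemize}
\end{theorem}

Since \eqref{main} holds for all $\Phi$ at once, $\Phi$ may be chosen as a function of the marginal samples. The same is true of the class $\cF$ in the next theorem. We put $\|x\|_\cF=\sup_{f\in\cF}|x(f)|$ and $A=3p\kappa$.

\begin{theorem}\label{t2}
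Almost surely, for every bounded set $\cF\subset\R^E$ and every $t\ge1$,
\begin{equation}\label{tala}
\PP_\cM\Big(\|\Delta_n\|_\cF>A\big(\cR+\sqrt{vt}+bt\big)\Big)\le\Gamma_ne^{-t},
\end{equation}
where
$$
\cR=\E_\cM\|w\Xi\|_\cF,\qquad v=\sup_{f\in\cF}q(w^2f^2),\qquad b=\sup_{f\in\cF}\|wf\|_\infty .
$$
In particular, under \textup{(C.1)}, if $\cF$ consists of countably many $\cM$-measurable functions, the event in \eqref{tala} has probability at most $e^{D-t}$.
\end{theorem}

The third theorem says that a function estimated from the margins may be replaced by its limit, with no entropy condition. For $g\in L^2(C)$, put
$$
g^\circ(z)=g(z)-\sum_{j=1}^d\E[g(Z)\mid Z_j=z_j]+(d-1)\E g(Z).
$$

\begin{theorem}\label{t3}
Suppose that \textup{(C.1)} holds and that $\int c^2<\infty$. Let $g\in L^2(C)$, and let $f_n$ be $\cM$-measurable functions on $E$ such that $n^{-1}q\big((f_n-g\circ u)^2\big)\to0$ in probability. Then
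$$
\frac{\Delta_n(f_n)}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^ng^\circ(U_i)+o_P(1).
$$
\end{theorem}

These results take a familiar form for the checkerboard copula $C_n^\#$, which spreads mass $1/n$ uniformly on each cell $\prod_j((R_{ij}-1)/n,R_{ij}/n]$. For a function $g$ on the unit cube, let $f_g(r)$ be its mean on the cell $r$, and let $\tilde g_n(z)=g(u(\lceil nz\rceil))$. Then
\begin{equation}\label{chk}
\Delta_n(f_g)=n\Big(\int g\,dC_n^\#-\int g\,\tilde c_n\Big).
\end{equation}

\begin{corollary}\label{c1}
Suppose that $c$ is bounded and $\rho<1$.
\begin{itemize}
\item[(i)] Let $\mathcal G$ be a countable class of Borel functions with $|g|\le b$ and $\int g^2\le\sigma^2$. Put $\cR_n=\E\sup_{\mathcal G}|\sum_{i\le n}\eps_ig(V_i)|$, where the $V_i$ are independent and uniform on the cube. For $t\ge1$, with probability at least $1-e^{D-t}$,
$$
n\sup_{g\in\mathcal G}\Big|\int g\,dC_n^\#-\int g\,\tilde c_n\Big|\le A(1+\|c\|_\infty)^2\big(\cR_n+\sigma\sqrt{nt}+bt\big).
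$$
If $c$ is Lipschitz, this holds with $c$ in place of $\tilde c_n$, with a larger constant depending on $c$, and with probability at least $1-(e^D+2d)e^{-t}$.
\item[(ii)] If $\int g^2<\infty$, then \eqref{chk} equals $\sum_{i\le n}g^\circ(U_i)+o_P(\sqrt n)$.
\end{itemize}
\end{corollary}

We turn to kernel estimators. Let $k$ be a bounded probability density on $\R^d$, and consider the conditions:
\begin{itemize}
\item[(K.1)] the sets $\{z:k(H^{-1}(x-z))>y\}$, with $x\in\R^d$, $H$ invertible and $y>0$, form a Vapnik--Chervonenkis class;
\item[(K.2)] $k$ is continuous and has compact support.
\end{itemize}
Both hold for the spherical and the product Epanechnikov kernels. For any $\cM$-measurable map $T_n:E\to\R^d$, not necessarily monotone, and with $|H|=|\det H|$, define
\begin{align*}
\hat f_{n,H}(x)&=\frac1{n|H|}\sum_{i=1}^nk\big(H^{-1}(x-T_n(R_i))\big),\\
\bar f_{n,H}(x)&=\frac1{n|H|}\sum_{r\in E}q(r)\,k\big(H^{-1}(x-T_n(r))\big).
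\end{align*}
Let $L_n(x,H)\le L_n$ be the maximum of $w(r)$ over those $r$ for which $k(H^{-1}(x-T_n(r)))>0$. The transformation kernel estimator of the copula density is
\begin{equation}\label{dens}
\hat c_{n,H}(z)=\frac{\hat f_{n,H}(\phi^{-1}(z))}{\prod_j\phi'(\phi^{-1}(z_j))},\qquad\text{with } T_n(r)=\phi^{-1}\Big(\frac r{n+1}\Big).
\end{equation}
Here $\phi$ is a distribution function with a continuous positive derivative on $\R$, acting coordinatewise.

\begin{proposition}\label{p1}
Suppose that \textup{(K.1)} holds, and that either $\chi^2<\infty$ or \textup{(C.2)} holds.
\begin{itemize}
\item[(i)] There is a constant $A'$, depending only on $C$ and $k$, such that for any sequence $(T_n)$, almost surely for $n$ large, and for all $x$ and all invertible $H$,
$$
|\hat f_{n,H}(x)-\bar f_{n,H}(x)|\le A'L_n(x,H)\left\{\sqrt{\frac{\bar f_{n,H}(x)\log n}{n|H|}}+\frac{\log n}{n|H|}\right\}.
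$$
\item[(ii)] Suppose also that \textup{(K.2)} holds, that $c$ is continuous on $(0,1)^d$, and that $c$ is bounded or satisfies \textup{(C.2)}. If $b_n\to0$ and $na_n/\log n\to\infty$, then for every compact set $Q\subset(0,1)^d$, almost surely,
$$
\sup_{|H|\ge a_n,\ \|H\|\le b_n}\ \sup_{z\in Q}\,|\hat c_{n,H}(z)-c(z)|\to0 .
$$
\end{itemize}
\end{proposition}

\begin{proof}(\textbf{Theorem \ref{t1}})
The conditional law of the whole sample is hard to handle. We therefore pass to a random subsample, and make the coordinates of the other observations independent. The subsample then follows a monomer--dimer model \cite{hl}, which can be embedded in a Poisson process.

A \emph{matching} is a set $M\subset E$ whose points differ pairwise in every coordinate. We identify it with its indicator vector. Let $I(M)\in\{0,1\}^E$ indicate the points that differ in every coordinate from all points of $M$. For random vectors, $Y\preceq Y'$ means that $\E\Psi(Y)\le\E\Psi(Y')$ for all convex $\Psi$. We use three standard facts:
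\begin{itemize}
\item[(O.i)] $\E[Y\mid\mathcal A]\preceq Y$ for any $\sigma$-field $\mathcal A$;
\item[(O.ii)] if $Y_i\preceq a_iY$ with $a_i>0$, then $\sum Y_i\preceq(\sum a_i)Y$, whatever the joint law of the $Y_i$;
\item[(O.iii)] if the $Y_i$ are independent and symmetric and $|a_i|\le a_i'$, then $\sum a_iY_i\preceq\sum a_i'Y_i$.
\end{itemize}
The next three propositions are proved in the Appendix. In the last two, $q\in[0,\infty)^E$ is any fixed vector, and $w$ and $\Xi$ are built from it as above. Put $\ell=2^{d-1}$, so that $p=\ell^2$, and
$$
D_n=\min\{D,\ 1+\chi^2\log(n+1)\},
$$
with $D=\infty$ if $\rho=1$.

\begin{proposition}\label{p2}
Suppose that $\chi^2<\infty$ and $m\le n$. Let $\psi\ge0$ be a Borel function of an $m\times d$ array, invariant under permutations of the entries of any one column. Then
$$
\int\psi\,dC^{\otimes m}\le e^{D_n(1-1/\ell)}\Big(\int_{[0,1]^{md}}\psi^\ell\Big)^{1/\ell}.
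$$
\end{proposition}

\begin{proposition}\label{p3}
Let $M$ be a random matching with law proportional to $\prod_{r\in M}q(r)$. For every convex $\Psi\ge0$, every $\theta\in\R$ and every $\lambda\in(0,1)$,
$$
\E\Psi(M-\theta q)\le\lambda\,\E\Psi\Big(\frac{2\Xi}\lambda\Big)+(1-\lambda)\,\E\Psi\Big(\frac{(I(M)-\theta)q}{1-\lambda}\Big).
$$
\end{proposition}

\begin{proposition}\label{p4}
Let $M$ be a random matching with law proportional to $n^{(1-d)|M|}$, and let $\theta=\E|M|/n$. Then $\theta\ge1/(d+1)$ and
$$
(I(M)-\theta)q\preceq3d\,w\Xi .
$$
\end{proposition}

Assume first that $\chi^2<\infty$. Let $\Phi\ge0$ be a Borel function of the order statistics and of $x\in\R^E$, convex in $x$. We omit its first argument.

\smallskip\noindent\textbf{Step 1: subsampling.}
Independently of the data, draw an integer $m$ with the law of $|M|$ in Proposition \ref{p4}, and then a uniform subset $S\subset\{1,\dots,n\}$ of size $m$. Put $M=\{R_i:i\in S\}$ and $\theta=\E m/n$. The mean of $M$ given the data is $\theta\sum_i\delta_{R_i}$. By Jensen's inequality,
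\begin{equation}\label{s1}
\E\Phi(\Delta_n)\le\E\Phi\Big(\frac{M-\theta q}\theta\Big).
\end{equation}

We introduce two other laws. Under both, $S$ keeps its distribution and the $U_i$ are independent given $S$. Under $\PP'$, the vector $U_i$ has law $C$ for $i\in S$ and is uniform on the cube for $i\notin S$. Under $\PP_0$, all the $U_i$ are uniform. The vector $q$ is always defined from the same function $c$.

Under $\PP_0$, the columns of ranks are independent uniform permutations, independent of $\cM$. Hence $M$ is independent of $\cM$ and has the law of Proposition \ref{p4}. Since $d\PP'/d\PP_0=\prod_{r\in M}c(u(r))$, the law of $M$ given $\cM$ under $\PP'$ is exactly that of Proposition \ref{p3}.

\smallskip\noindent\textbf{Step 2: from $\PP$ to $\PP'$.}
Permuting the entries of one column among the rows outside $S$ changes neither the order statistics nor $M$. Apply Proposition \ref{p2} to these rows, conditionally on $S$ and on the rows in $S$, and then use the concavity of $y\mapsto y^{1/\ell}$. This gives
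\begin{equation}\label{s2}
\E\Phi\Big(\frac{M-\theta q}\theta\Big)\le e^{D_n(1-1/\ell)}\Big\{\E'\Phi^\ell\Big(\frac{M-\theta q}\theta\Big)\Big\}^{1/\ell}.
\end{equation}
Now apply Proposition \ref{p3} given $\cM$, with $\Psi(x)=\Phi^\ell(x/\theta)$ and $\lambda=2/(3d+2)$. We obtain
\begin{equation}\label{s3}
\E'\Phi^\ell\Big(\frac{M-\theta q}\theta\Big)\le\lambda\E'\psi_1+(1-\lambda)\E'\psi_2,
\end{equation}
where
$$
\psi_1=\E_\cM\Phi^\ell\Big(\frac{2\Xi}{\lambda\theta}\Big),\qquad\psi_2=\Phi^\ell\Big(\frac{(I(M)-\theta)q}{(1-\lambda)\theta}\Big).
$$

\smallskip\noindent\textbf{Step 3: from $\PP'$ to $\PP_0$.}
The vector $I(M)$ depends only on the set of ranks used by $M$ in each coordinate. Hence $\psi_1$ and $\psi_2$ are unchanged when one column is permuted among the rows in $S$. Proposition \ref{p2}, now applied to these rows, gives
\begin{equation}\label{s4}
\E'\psi_i\le e^{D_n(1-1/\ell)}(\E_0\psi_i^\ell)^{1/\ell},\qquad i=1,2.
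\end{equation}
Observe that
$$
\frac2{\lambda\theta}=\frac{3d}{(1-\lambda)\theta}=\frac{3d+2}\theta\le\kappa .
$$
Therefore $\E_0\psi_i^\ell\le\E_0\Phi^p(\kappa w\Xi)$. For $i=1$ this follows from Jensen's inequality, (O.iii) and $w\ge1$. For $i=2$ it follows from Proposition \ref{p4}, applied given $\cM$, and (O.iii). Combining \eqref{s1}--\eqref{s4} and using $(1-1/\ell)(1+1/\ell)\le1$, we get
\begin{equation}\label{ann}
\E\Phi(\Delta_n)\le e^{D_n}\{\E_0\Phi^p(\kappa w\Xi)\}^{1/p}.
\end{equation}

\smallskip\noindent\textbf{Step 4: the conditional form.}
Enumerate as $\Phi_1,\Phi_2,\dots$ the maxima of a positive rational constant and finitely many affine functions with rational coefficients. Each
$$
G_i=\{\E_\cM\Phi_i^p(\kappa w\Xi)\}^{1/p}
$$
is a finite positive Borel function of $q$. Given $\cM$, the vector $\Delta_n$ takes finitely many values and $\Xi$ has moments of all orders. Thus \eqref{main} extends from the $\Phi_i$ to nonnegative polyhedral functions by continuity, and to all convex $\Phi\ge0$ by monotone convergence. Consequently
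$$
\Gamma_n=\sup_i\ \E_\cM\Phi_i(\Delta_n)/G_i .
$$
For fixed $N$, let $i^*$ be the first index $i\le N$ at which this ratio is largest. It is a Borel function of the order statistics. For $\Phi=\Phi_{i^*}/G_{i^*}$, the right side of \eqref{ann} equals $e^{D_n}$. Letting $N\to\infty$ gives $\E\Gamma_n\le e^{D_n}$, which proves (i) and (ii).

\smallskip\noindent\textbf{Step 5: proof of (iii).}
Given $\cM$, the law of $\{R_1,\dots,R_n\}$ is proportional to $\prod q(r)$ on the matchings of size $n$. So $\Gamma_n$ is a function of $q$ alone.

Let $\eta=n^{-3}$. Whenever a coordinate of $Z$ falls in $[0,\eta]$ or in $[1-\eta,1]$, replace it by an independent uniform point of the same interval. The new vector has a copula density $c_\eta$, equal to $c$ on $(\eta,1-\eta)^2$. Its maximal correlation is at most $\rho$, since conditional expectations are contractions.

For $z_1\in(\eta,1-\eta)$, we have $c_\eta(z)\le B/\{z_1(1-z_1)\}$. For the other values of $z_1$, we have $c_\eta(z)\le1/\eta$, because $c_\eta(\cdot,z_2)$ is a probability density that is constant on each end interval. As $\int c_\eta\,dz_2=1$, it follows that
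$$
\int c_\eta^2\le2B\log(1/\eta)+2 .
$$
Let $\Omega_n$ be the event that all the $U_i$ lie in $(\eta,1-\eta)^2$, so that $\PP(\Omega_n^c)\le4n^{-2}$. On $\Omega_n$, the densities $c$ and $c_\eta$ give the same likelihood and the same $q$. Part (i), applied to $c_\eta$, yields
$$
\E[\Gamma_n\one_{\Omega_n}]\le\exp\Big(\frac{6B\log n+1}{1-\rho^2}\Big).
$$
Markov's inequality gives (iii).

\smallskip\noindent\textbf{Step 6: proof of (iv).}
The first bound is clear. Under (C.1), Proposition \ref{p2} with $m=n$ gives
\begin{equation}\label{cont}
\PP(\Omega)\le e^D\,\PP_0(\Omega)^{1/\ell}\qquad\text{for all }\Omega\in\cM .
\end{equation}
Hence $O_P$ and $o_P$ statements about $\cM$-measurable variables may be checked under $\PP_0$, where the $d$ marginal samples are independent.

Under $\PP_0$ and given $U_{i1}$, the sum $s_1(R_{i1})$ is a $(d-1)$-sample $U$-statistic with kernel $c(U_{i1},\cdot)$ and mean $1$. By Hoeffding's decomposition, its variance is at most $n^{-1}\int c(U_{i1},\cdot)^2$. The other coordinates are alike, so
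$$
\E_0\sum_{j,i}(s_j(i)-1)^2\le d\int c^2 ,
$$
and $L_n=O_P(1)$.

Under (C.2), put $\beta_i=B/\{nU_{i1}(1-U_{i1})\}$. Then $\max_i\beta_i=O_P(1)$, and
$$
s_1(R_{i1})\le\beta_i+Y_i,\qquad Y_i=\frac1n\sum_{l\ne i}c(U_{i1},U_{l2}).
$$
Given $U_{i1}$, the variable $Y_i$ is a sum of independent terms in $[0,\beta_i]$, with total mean at most $1$. Thus $\E[e^{Y_i/\beta_i}\mid U_{i1}]\le e^{2/\beta_i}$. For $t>2$,
$$
\PP(\max_iY_i>t)\le n\int_0^1e^{-(t-2)ny(1-y)/B}\,dy\le\frac{4B}{t-2}.
$$
The second coordinate is treated in the same way.
\end{proof}

\begin{remark}
If $c\equiv1$, the laws $\PP$, $\PP'$ and $\PP_0$ coincide, and Proposition \ref{p2} is not needed. The proof then gives the convex ordering $\Delta_n\preceq2\kappa\,\Xi$ for Latin hypercube samples.
\end{remark}

\begin{proof}(\textbf{Theorem \ref{t2}})
We use Bousquet's form \cite{bou} of Talagrand's inequality. Let $Y=\sup_g|\sum_{i\le N}g(\xi_i)|$, where the $\xi_i$ are independent and identically distributed, and $g$ runs over a countable class of centered functions with $|g|\le b$ and $N\E g^2(\xi_1)\le v$. Then
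$$
\PP\Big(Y>\E Y+\sqrt{2t(v+2b\E Y)}+bt/3\Big)\le e^{-t}.
$$
Fix the order statistics. We may assume that $\cF$ is countable and $b>0$. Let $\xi_i$ take each of the values $\pm w(r)\delta_r$ with probability $q(r)/(2N)$, and the value $0$ otherwise. As $N\to\infty$, the sum of the $\xi_i$ converges in law to $w\Xi$, with bounded second moments. Therefore
$$
\PP_\cM\big(\|w\Xi\|_\cF>\zeta(t)\big)\le e^{-t},\qquad\zeta(t)=2\cR+\sqrt{2vt}+4bt/3 .
$$
So $\|w\Xi\|_\cF$ is stochastically smaller than $\zeta(\eta)$, where $\eta$ is standard exponential. By lack of memory and the bound $\|\eta\|_p\le p$,
$$
\E_\cM\big(\|w\Xi\|_\cF-\zeta(pt)\big)_+^p\le e^{-pt}\,\E\big(\sqrt{2v\eta}+4b\eta/3\big)^p\le(e^{-t}y)^p,
$$
where $y=\sqrt{2vp}+4bp/3$. Apply \eqref{main} to $\Phi(x)=(\|x\|_\cF/\kappa-\zeta(pt))_+$. Markov's inequality gives
$$
\PP_\cM\big(\|\Delta_n\|_\cF>\kappa(\zeta(pt)+y)\big)\le\Gamma_ne^{-t}.
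$$
For $t\ge1$, one has $\zeta(pt)+y\le3p(\cR+\sqrt{vt}+bt)$, and \eqref{tala} follows. The last assertion is obtained by taking expectations.
\end{proof}

When $\cF$ has one element, $\cR\le\sqrt v$. We use this below without further mention.

\begin{proof}(\textbf{Theorem \ref{t3}})
We first show that, for $\cM$-measurable functions $h_n$,
\begin{equation}\label{small}
\gamma_n^2:=n^{-1}q(h_n^2)=o_P(1)\quad\text{implies}\quad\Delta_n(h_n)=o_P(\sqrt n).
\end{equation}
Let $B_n=\{r:h_n^2(r)>n\gamma_n\}$. Then $q(B_n)\le\gamma_n$ and $q(|h_n|\one_{B_n})\le\sqrt n\,\gamma_n^{3/2}$. For the function $h_n\one_{B_n^c}$, we have $\sqrt v\le L_n\gamma_n\sqrt n$ and $b\le L_n\sqrt{n\gamma_n}$. Its contribution is $o_P(\sqrt n)$ by Theorem \ref{t2}.

Next, apply \eqref{main} to $\Phi(x)=|x(B_n)|$. The conditional mean number of rank vectors in $B_n$ is at most $\gamma_n+\kappa\Gamma_nL_n\|N_n\|_p$, where $N_n$ is Poisson with mean $\gamma_n$. This is $o_P(1)$. So $B_n$ contains no rank vector with probability tending to one, and \eqref{small} follows.

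Let $g_n=g\one\{|g|\le n^{1/4}\}$. We have
$$
\E_0\big[n^{-1}q\big((g\circ u-g_n\circ u)^2\big)\big]=\int(g-g_n)^2\,dC\to0 .
$$
By \eqref{cont} and \eqref{small}, we may replace $f_n$ by $g_n\circ u$. Under $\PP_0$, the quantity $n^{-1}q(g_n\circ u)$ is a $d$-sample $U$-statistic with kernel $g_nc$. Its Hoeffding decomposition gives
$$
\Delta_n(g_n\circ u)=\sum_{i=1}^ng_n^\circ(U_i)-Y_n,
$$
where $Y_n$ collects the terms of order at least two. It is $\cM$-measurable, and
$$
\E_0Y_n^2\le\int g_n^2c^2\le\sqrt n\int c^2 .
$$
By \eqref{cont}, $Y_n=o_P(\sqrt n)$. Finally, the functions $g_n^\circ$ are centered and tend to $g^\circ$ in $L^2(C)$.
\end{proof}

\begin{remark}
The exponent $D$ has the right order in $\chi^2$. Let $d=2$ and cut $[0,1]$ into $J$ equal intervals. Let $c$ equal $(1+J)/2$ on the $J$ diagonal squares and $1/2$ elsewhere. Then $\rho=1/2$ and $\chi^2=(J-1)/4$.

Let $g_1,\dots,g_{J-1}$ be centered orthonormal functions of $z_1$, constant on these intervals. The variables $\Delta_n(g_l\circ u)$ are $\cM$-measurable, and $g_l^\circ(z)=-g_l(z_2)/2$. Let $f_n$ maximize $\Delta_n$ among the combinations $\sum a_l\,g_l\circ u$ with $\sum a_l^2=1$. By Theorem \ref{t3}, $4\Delta_n(f_n)^2/n$ is asymptotically chi-square with $J-1$ degrees of freedom. For $\cF=\{f_n\}$, the law of large numbers gives $v/n\to4$ and $b=O_P(1)$.

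Hence, for large $J$ and $t$ a small multiple of $\chi^2$, the event in \eqref{tala} has limiting probability above $1/2$. Whatever the constant $A$, the factor $e^D$ cannot be replaced by $e^{o(\chi^2)}$.
\end{remark}

\begin{proof}(\textbf{Corollary \ref{c1}})
Put $\Lambda=\|c\|_\infty$. Then $\chi^2\le\Lambda-1$, $w\le1+\Lambda$ and $q\le\Lambda n^{1-d}$. For the class $\{f_g:g\in\mathcal G\}$, we get $v\le(1+\Lambda)^3n\sigma^2$.

By (O.iii), $\cR$ can only increase if $w$ and $q$ are replaced by their upper bounds. The Poisson sample is then uniform on $E$, with mean size $\Lambda n$. Cut it into blocks of size at most $n$; their mean number is at most $1+\Lambda$. Jensen's inequality on each cell then gives $\cR\le(1+\Lambda)^2\cR_n$. The first claim follows from Theorem \ref{t2}.

If $c$ is Lipschitz, the Dvoretzky--Kiefer--Wolfowitz inequality bounds $\|\tilde c_n-c\|_\infty$ by a constant times $\sqrt{t/n}$, with probability at least $1-2de^{-t}$. This completes (i).

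For (ii), Jensen's inequality on each cell gives
$$
n^{-1}q\big((f_g-g\circ u)^2\big)\le\Lambda\|g-\tilde g_n\|_2^2 .
$$
Since $\E_0\|\tilde g_n\|_2^2=\|g\|_2^2$ for every $g$, approximation by continuous functions shows that $\E_0\|g-\tilde g_n\|_2^2\to0$. We conclude by \eqref{cont} and Theorem \ref{t3}.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p1}})
By Theorem \ref{t1}, there is a constant $a$ with $\sum_n\PP(\Gamma_n>n^a)<\infty$. By (K.1) and Sauer's lemma, the sets
$$
B_{x,H,y}=\{r\in E:k(H^{-1}(x-T_n(r)))>y\}
$$
number at most $(n^d+1)^\nu$, with $\nu$ depending only on $k$. Apply \eqref{tala} to the indicator of each of them, with $t$ a large multiple of $\log n$. By the union bound and the Borel--Cantelli lemma, almost surely for $n$ large, all these sets satisfy
$$
|\Delta_n(B_{x,H,y})|\le A''L_n(x,H)\Big\{\sqrt{q(B_{x,H,y})\log n}+\log n\Big\}
$$
for a constant $A''$. Integrating over $0<y<\|k\|_\infty$ and using the Cauchy--Schwarz inequality gives (i).

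For (ii), let $z\in Q$ and $x=\phi^{-1}(z)$. All the estimates below hold almost surely, uniformly in $z$ and $H$. If the kernel does not vanish at $r$, then $r/(n+1)=z+o(1)$. By the Glivenko--Cantelli theorem, $u(r)=z+o(1)$ too. It follows that $c(u(r))=c(z)+o(1)$. It also follows that $L_n(x,H)=O(1)$, because under (C.2) the sum $s_j(r_j)$ is at most $B/\{u_j(r)(1-u_j(r))\}$.

On compact sets of values of $x'$, we have $T_n(\lceil n\phi(x')\rceil)=x'+O(1/n)$. Moreover $\|H^{-1}\|\le b_n^{d-1}/a_n=o(n)$. Write the sum over $E$ as an integral in $x'$, and substitute $x'=x-Hy$. This gives
$$
\frac1{n^d|H|}\sum_{r\in E}k\big(H^{-1}(x-T_n(r))\big)=\int k(y+o(1))\prod_j\phi'(x_j+o(1))\,dy ,
$$
where $y$ ranges over a fixed bounded set. By (K.2), $\bar f_{n,H}(x)\to c(z)\prod_j\phi'(x_j)$. Part (i) completes the proof.
\end{proof}

\section{Bandwidth choice}

Suppose that the data are split into a training sample and the validation sample $X_1,\dots,X_n$. From the training sample one builds densities $\hat c_1,\dots,\hat c_J$ on the cube, where $J=J_n\ge2$. For example, they may be the estimators \eqref{dens} for various $\phi$ and $H$.

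Pseudo-observations are often computed once, from the pooled data. The candidates then depend on the validation sample through its order statistics, and the usual independence argument fails. We allow them to be any jointly measurable functions of the training sample and of $\cM$.

Following Yatracos \cite{yat} (1985) and Devroye and Lugosi \cite{dl} (2001), let $\mathcal Y$ be the family of the sets $\{\hat c_j>\hat c_l\}$, and define
$$
CV(j)=\max_{G\in\mathcal Y}\Big|\int_G\hat c_j-C_n^\#(G)\Big| .
$$
Let $\hat\jmath$ minimize $CV$. The roughness of $c$ is measured by
$$
\omega(\delta)=\inf_g\Big\{\|c-g\|_1+\delta\sum_{j=1}^d\int\sqrt{z_j(1-z_j)}\,|\partial_jg(z)|\,dz\Big\},
$$
where $g$ runs over the integrable $C^1$ functions on $(0,1)^d$.

\begin{proposition}\label{p5}
Suppose that \textup{(C.1)} holds and that $\int c^2<\infty$. Then, for any sequence of families of candidates,
$$
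\|\hat c_{\hat\jmath}-c\|_1\le3\min_{j\le J}\|\hat c_j-c\|_1+O_P\Big(\sqrt{\frac{\log J}n}+\omega(n^{-1/2})\Big).
$$
\end{proposition}

\begin{proof}(\textbf{Proposition \ref{p5}})
Put $\delta_n=\max_{G\in\mathcal Y}|C_n^\#(G)-C(G)|$. By Scheff\'e's identity, for every $j$,
$$
\|\hat c_{\hat\jmath}-\hat c_j\|_1\le2CV(\hat\jmath)+2CV(j)\le4CV(j)\le2\|\hat c_j-c\|_1+4\delta_n .
$$
It remains to bound $\delta_n$, and we may assume that $\log J\le n$. By \eqref{chk},
$$
\delta_n\le n^{-1}\max_{G\in\mathcal Y}|\Delta_n(f_{\one_G})|+\|\tilde c_n-c\|_1 .
$$
Condition on the training sample. Each $f_{\one_G}$ is then $\cM$-measurable, with $v\le nL_n^3$ and $b\le L_n$. Theorem \ref{t2} and a union bound over at most $J^2$ sets show that the first term is $O_P(\sqrt{\log J/n})$.

For the second term, work under $\PP_0$. Let $V$ be uniform on the cube and independent of the data, and let $V'=u(\lceil nV\rceil)$. The pairs $(V_j,V_j')$ are independent, and each $V_j'$ is uniform. Let $F_{nj}$ be the empirical distribution function of $U_{1j},\dots,U_{nj}$. A point $y$ lies between $V_j$ and $V_j'$ with probability
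$$
\E_0|F_{nj}(y)-y|\le\sqrt{y(1-y)/n}.
$$
Changing one coordinate at a time, we find for every $g$
\begin{align*}
\E_0\|\tilde c_n-c\|_1&=\E_0|c(V')-c(V)|\\
&\le2\|c-g\|_1+\frac1{\sqrt n}\sum_j\int\sqrt{z_j(1-z_j)}\,|\partial_jg| .
\end{align*}
Markov's inequality and \eqref{cont} give $\|\tilde c_n-c\|_1=O_P(\omega(n^{-1/2}))$.
\end{proof}

For every density, $\omega(\delta)\to0$ as $\delta\to0$. If $c$ is H\"older of order $\beta\le1$, mollification gives $\omega(n^{-1/2})=O(n^{-\beta/2})$. Since $d\ge2$, this is negligible compared with the usual rate $n^{-\beta/(2\beta+d)}$ of density estimation.

\section{Examples}

\noindent\textbf{Positive densities.}
If $\chi^2<\infty$, the conditional expectation operators that define $\rho$ are compact, so the supremum is attained. The value $\rho=1$ would then give nonconstant functions with $g(Z_j)=h(Z_{j+1},\dots,Z_d)$ almost surely. This is impossible when $c>0$ almost everywhere. Hence (C.1) holds for every bounded positive density. The Frank copula, used in the simulations of \cite{sbl}, has a positive Lipschitz density, and all of Corollary \ref{c1} applies to it.

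\smallskip\noindent\textbf{Rough densities.}
Let $c(z)=1+\alpha g(z_1)g(z_2)$, where $0<\alpha<1$ and $g$ is any Borel function with values $\pm1$ and integral zero. Then $D=\alpha^2/(1-\alpha^2)$, however irregular $g$ may be.

This family also shows that the centering $\tilde c_n$ cannot be replaced by $c$ with constants depending only on $\chi^2$, $\rho$ and $\|c\|_\infty$. Indeed, let $g$ alternate on intervals of length $1/(2n)$. The integral of $g(z_1)g(z_2)$ is then $0$ under $C_n^\#$ and $\alpha$ under $C$.

\smallskip\noindent\textbf{Gaussian copulas.}
For a nondegenerate Gaussian copula in any dimension, let $\varrho<1$ be the largest multiple correlation between a normal coordinate and the following ones. Mehler's formula gives $\rho=\varrho$ and $\chi^2=\varrho^2/(1-\varrho^2)$. Thus (C.1) holds with $D=\varrho^2/(1-\varrho^2)^2$, although the density is unbounded when $\varrho>0$.

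\smallskip\noindent\textbf{Tail dependent copulas.}
For the bivariate Clayton copula with parameter $\alpha>0$,
$$
c(z)=(1+\alpha)(z_1z_2)^{-\alpha-1}(z_1^{-\alpha}+z_2^{-\alpha}-1)^{-2-1/\alpha}\le\frac{1+\alpha}{\max(z_1,z_2)} .
$$
For the Gumbel copula with parameter $\alpha\ge1$, put $x_j=-\log z_j$ and $y=(x_1^\alpha+x_2^\alpha)^{1/\alpha}$. Since $y\ge x_j\ge1-z_j$,
$$
c(z)=\frac{C(z)}{z_1z_2}\,\frac{(x_1x_2)^{\alpha-1}}{y^{2\alpha-2}}\Big(1+\frac{\alpha-1}y\Big)\le\frac\alpha{z_j(1-z_j)},\qquad j=1,2 .
$$
The stationary Markov chains generated by these two copulas are reversible, and they are geometrically ergodic by Chen \textit{et al.} \cite{cwy} (2009). The transition operator of such a chain has norm less than one on the centered square integrable functions \cite{rr,rt}. That is, $\rho<1$, and both families satisfy (C.2).

\section*{Appendix}

\begin{proof}(\textbf{Proposition \ref{p2}})
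The second moment computed below is known from the broken sample problem; see Bai and Hsing \cite{bh} and Jiao \textit{et al.} \cite{jwx}.

Let $\mu_j$ be the law on the cube with density $c^{[j]}(z_j,\dots,z_d)$. Thus $\mu_1=C$ and $\mu_d$ is Lebesgue measure. Fix $j<d$, and write $x=z_j$ and $y=(z_{j+1},\dots,z_d)$. Under $\mu_{j+1}$, the variables $x$ and $y$ are independent, and $d\mu_j/d\mu_{j+1}=g(x,y)$ with $g=c^{[j]}/c^{[j+1]}$. By the invariance of $\psi$ in column $j$,
$$
\int\psi\,d\mu_j^{\otimes m}=\int\psi\,\Lambda_m\,d\mu_{j+1}^{\otimes m},\qquad\Lambda_m=\frac1{m!}\sum_\pi\prod_{i=1}^mg(x_{\pi(i)},y_i),
$$
where $\pi$ runs over the permutations of $\{1,\dots,m\}$.

The kernel $g$ defines a Hilbert--Schmidt operator. Its singular values satisfy $\sigma_0=1$, $\sigma_i\le\rho$ for $i\ge1$, and $\sum_{i\ge1}\sigma_i^2\le\chi^2$. Expanding the square and integrating along the cycles of a permutation gives
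$$
\int\Lambda_m^2\,d\mu_{j+1}^{\otimes m}=\frac1{m!}\sum_\pi\ \prod_{\gamma\text{ cycle of }\pi}\ \sum_{i\ge0}\sigma_i^{2|\gamma|}.
$$
By the cycle index formula, this is the coefficient of $t^m$ in
$$
(1-t)^{-1}\prod_{i\ge1}(1-t\sigma_i^2)^{-1}.
$$
It is therefore at most $t^{-m}\prod_{i\ge1}(1-t\sigma_i^2)^{-1}$ for every $t\in(0,1]$.

The choice $t=1$ gives the bound $e^D$. The choice $t=n/(n+1)$ gives $e(n+1)^{\chi^2}$, because $-\log(1-t\sigma^2)\le-\sigma^2\log(1-t)$. By the Cauchy--Schwarz inequality,
$$
\int\psi\,d\mu_j^{\otimes m}\le e^{D_n/2}\Big(\int\psi^2\,d\mu_{j+1}^{\otimes m}\Big)^{1/2}.
$$
Applying this to $\psi^{2^{j-1}}$ for $j=1,\dots,d-1$ proves the proposition.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p3}})
We represent $M$ as the state of a loss network, as in Kelly \cite{kel} and Fern\'andez \textit{et al.} \cite{ffg}. Let $\Pi$ be a Poisson process of calls $(r,t,y)\in E\times\R\times(0,\infty)$, with intensity $q(r)\,dt\,e^{-y}dy$. Such a call has type $r$ and is in progress during $[t,t+y)$. Let $M_t$ be the set of the types of the accepted calls in progress at time $t$. A call is accepted if and only if $I(M_{t-})(r)=1$.

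Almost surely, there are arbitrarily remote past times at which no call at all is in progress. Hence these rules define a stationary process $(M_t)$. It is a Markov chain on the matchings of positive weight, in which $r$ is added at rate $q(r)I(M_t)(r)$ and each point is removed at rate one. By detailed balance, each $M_t$ has the law of $M$.

Let $\Pi'$ be an independent copy of $\Pi$. Form a new process from the accepted calls of $\Pi$, together with those calls $(r,t,y)$ of $\Pi'$ for which $I(M_{t-})(r)=0$. The process $I(M_{t-})$ is predictable in the filtration of the arrivals of $\Pi$ and $\Pi'$. So the new process has the deterministic compensator $q(r)\,dt\,e^{-y}dy$. By Watanabe's characterization \cite[Theorem II.4.8]{js}, it is a Poisson process with this intensity.

Let $N(r)$ count its calls of type $r$ in progress at time $0$. The $N(r)$ are independent Poisson variables with means $q(r)$. Moreover,
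$$
\E[N\mid\Pi]=M_0+\int_0^\infty e^{-s}\big(1-I(M_{-s})\big)q\,ds .
$$
Putting $Y=\E[N-q\mid\Pi]$, we obtain the identity
\begin{equation}\label{key}
M_0-\theta q=Y+\int_0^\infty e^{-s}\big(I(M_{-s})-\theta\big)q\,ds .
\end{equation}
Split $N$ into independent Poisson vectors $N_1$ and $N_2$ with mean $q/2$. Then $N_1-N_2$ has the law of $\Xi$. By (O.i) and (O.ii),
$$
Y\preceq N-q\preceq2(N_1-q/2)\preceq2\Xi .
$$
The proposition follows from \eqref{key}, by the convexity of $\Psi$ and the stationarity of $(M_t)$.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p4}})
Put $m=|M|$ and $\tau=1-m/n$.

\smallskip\noindent\textbf{The mean of $m$.}
There are $\binom nl^d(l!)^{d-1}$ matchings of size $l$. Hence $\pi_l=\PP(m=l)$ satisfies
\begin{equation}\label{rec}
(l+1)\pi_{l+1}=n(1-l/n)^d\pi_l .
\end{equation}
Summing over $l$ gives $\theta=\E\tau^d\ge1-d\theta$. Therefore $\theta\ge1/(d+1)$.

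\smallskip\noindent\textbf{Sums over slices.}
Fix $j$ and a vector $y$ with $0\le y\le q$. Let $y_i$ be the restriction of $y$ to the slice $\{r_j=i\}$. We claim that
\begin{equation}\label{slice}
\sum_{i=1}^n\eps_iy_i\preceq w\Xi .
\end{equation}
Take a Poisson process with intensity $q$, independent of the signs, and thin it to intensity $y$. In each slice that still contains a point, choose one of these points uniformly and call it $W_i$. Set $\delta_{W_i}=0$ for the other slices.

If $t_i$ is the mass of $y_i$, then $y_i=a_i\E\delta_{W_i}$, where
$$
a_i=\frac{t_i}{1-e^{-t_i}}\le1+t_i\le1+s_j(i),
$$
and $a_i=1$ when $t_i=0$. By (O.i), $\sum\eps_iy_i\preceq\sum\eps_ia_i\delta_{W_i}$. Since $a_i\le w(W_i)$, property (O.iii), applied given the points, proves \eqref{slice}.

\smallskip\noindent\textbf{Random subsets.}
Let $S$ be a uniform subset of $\{1,\dots,n\}$ of fixed size, and let $S'$ be an independent copy. Pair $S\setminus S'$ with $S'\setminus S$ by a uniform bijection. Given the unordered pairs $\{i_l,i_l'\}$, their orientations are independent and uniform. Thus $\sum_i(\one_S-\one_{S'})(i)\,y_i$ has the conditional law of $\sum_l\eps_l(y_{i_l}-y_{i_l'})$. By (O.i)--(O.iii) and \eqref{slice},
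\begin{equation}\label{sub}
\sum_{i=1}^n\Big(\one_S(i)-\frac{|S|}n\Big)y_i\preceq2\sum_{i=1}^n\eps_iy_i\preceq2w\Xi .
\end{equation}

Given $m$, the sets $S_1,\dots,S_d$ of the values not used by $M$ in each coordinate are independent uniform subsets of size $n\tau$. Moreover,
$$
I(M)(r)-\tau^d=\sum_{j=1}^d\tau^{d-j}\Big(\prod_{l<j}\one_{S_l}(r_l)\Big)\big(\one_{S_j}(r_j)-\tau\big).
$$
Given $m$ and $S_1,\dots,S_{j-1}$, the $j$th term multiplied by $q$ has the form of the left side of \eqref{sub}. Hence, by (O.ii),
\begin{equation}\label{one}
(I(M)-\tau^d)q\preceq2d\,w\Xi .
\end{equation}

\smallskip\noindent\textbf{The fluctuation of $m$.}
Put $\xi=\tau^d-\theta$ and $\xi'=d(\tau-\E\tau)$. Both $\xi$ and $\xi'-\xi$ are centered nondecreasing functions of $\tau$. For a convex $\Psi$ with right derivative $\Psi'$, Chebyshev's association inequality gives
$$
\E\Psi(\xi')-\E\Psi(\xi)\ge\E[\Psi'(\xi)(\xi'-\xi)]\ge0 .
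$$
Thus $\xi\preceq\xi'$.

By \eqref{rec}, the ratio of $\pi_l$ to the binomial $(n,\theta)$ probabilities is log-concave in $l$. So $\pi$ exceeds the binomial law exactly on an interval of integers. The two laws have the same mean, and the two-crossing criterion shows that $m$ is smaller than the binomial variable in the convex order; see Whitt \cite{whi}. A centered variable with values in $[-1,1]$ is smaller than a random sign in this order. Therefore $\tau-\E\tau\preceq n^{-1}\sum_i\eps_i$.

Finally, if the $y_i$ are the slices of $q$ in the first coordinate, then
$$
\Big(\frac1n\sum_i\eps_i\Big)q=\E\Big[\sum_i\eps_iy_i\Bigm|\sum_i\eps_i\Big].
$$
By \eqref{slice}, we get $(\tau^d-\theta)q\preceq d\,w\Xi$. Together with \eqref{one} and (O.ii), this proves the proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{acw} Adamczak, R., Chafa\"i, D. and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. \textit{Random Structures Algorithms} 48, 454--479.

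\bibitem{bh} Bai, Z. and Hsing, T. (2005). The broken sample problem. \textit{Probab. Theory Related Fields} 131, 528--552.

\bibitem{bou} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{C. R. Math. Acad. Sci. Paris} 334, 495--500.

\bibitem{cha} Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probab. Theory Related Fields} 138, 305--321.

\bibitem{cwy} Chen, X., Wu, W. B. and Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. \textit{Ann. Statist.} 37, 4214--4253.

\bibitem{dl} Devroye, L. and Lugosi, G. (2001). \textit{Combinatorial Methods in Density Estimation}. Springer.

\bibitem{ffg} Fern\'andez, R., Ferrari, P. A. and Garcia, N. L. (2001). Loss network representation of Peierls contours. \textit{Ann. Probab.} 29, 902--937.

\bibitem{gcp} Geenens, G., Charpentier, A. and Paindaveine, D. (2017). Probit transformation for nonparametric kernel estimation of the copula density. \textit{Bernoulli} 23, 1848--1873.

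\bibitem{hlp} Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \textit{Bernoulli} 30.

\bibitem{hl} Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. \textit{Comm. Math. Phys.} 25, 190--232.

\bibitem{hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem{js} Jacod, J. and Shiryaev, A. N. (2003). \textit{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem{jwx} Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. Preprint.

\bibitem{kel} Kelly, F. P. (1991). Loss networks. \textit{Ann. Appl. Probab.} 1, 319--378.

\bibitem{mai} Mainik, G. (2015). Risk aggregation with empirical margins: Latin hypercubes, empirical copulas, and convergence of sum distributions. \textit{J. Multivariate Anal.} 141, 197--216.

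\bibitem{ms} Mason, D. M. and Swanepoel, J. W. H. (2011). A general result on the uniform in bandwidth consistency of kernel-type function estimators. \textit{TEST} 20, 72--94.

\bibitem{ogv} Omelka, M., Gijbels, I. and Veraverbeke, N. (2009). Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. \textit{Ann. Statist.} 37, 3023--3058.

\bibitem{rwz} Radulovi\'c, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. \textit{Bernoulli} 23, 3346--3384.

\bibitem{rr} Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \textit{Electron. Commun. Probab.} 2, 13--25.

\bibitem{rt} Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \textit{J. Appl. Probab.} 38A, 37--41.

\bibitem{rsz} Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. \textit{Ann. Math. Statist.} 43, 1122--1135.

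\bibitem{sbl} Seck, C. T., Ba, D. and Lo, G. S. (2016). Uniform in bandwidth consistency for the transformation kernel estimator of copulas. arXiv:1612.09004.

\bibitem{tal} Talagrand, M. (1996). New concentration inequalities in product spaces. \textit{Invent. Math.} 126, 505--563.

\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. \textit{IMS Lecture Notes Monogr. Ser.} 55, 234--252.

\bibitem{whi} Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. \textit{J. Appl. Probab.} 22, 619--633.

\bibitem{yat} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13, 768--774.

\end{thebibliography}

\end{document}
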